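# On the number of strata that must be sampled for estimating coalitional values

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many evaluations of a TU-game with a priori unions are needed to estimate its Owen and Banzhaf–Owen values with error $\varepsilon$ and confidence $1-\alpha$. We assume that the marginal contributions of every player vary by at most $w$ inside each stratum of the sampling procedure of Saavedra-Nieves (2022). Consider a player whose union has $p\ge2$ members, in a system of $m$ unions. That procedure visits $K=mp$ strata and uses $O(M+K)$ evaluations, where $M=(w/\varepsilon)^2\ln(2/\alpha)$. We prove that this order is optimal for the Banzhaf–Owen value. For the Owen value, $O(M+K^{2/3}M^{1/3}+m\log p)$ evaluations suffice, and this is optimal except for a factor $\log\log p$ in the last term. These lower bounds cover all adaptive randomized procedures, provided that $\varepsilon\le w/64$, $\alpha\le1/20$ and $M\le\max\{K,2^{(m+p)/4}\}$. We also estimate both values for all $n$ players with $n(m+w^2/\varepsilon^2)$ evaluations, up to logarithmic factors. For the Shapley value at fixed $w/\varepsilon$ and $\alpha$, this replaces the quadratic cost of player-by-player stratification by a nearly linear one.

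**Keywords** Games with a priori unions · Coalitional values · Stratified sampling · Lower bounds

## 1 Introduction

The *Owen value* (Owen, 1977) and the *Banzhaf–Owen value* (Owen, 1982) extend the Shapley and Banzhaf values to games whose players are organized in unions. Each is an average of exponentially many marginal contributions, so in large games they are usually estimated by sampling (Castro et al., 2009; Bachrach et al., 2010).

The error of simple random sampling depends on the overall spread of the marginal contributions. Much of this spread may be due to the size of the coalition. Maleki et al. (2013) and Castro et al. (2017) therefore stratify by size. Saavedra-Nieves (2022) extends the method to a priori unions, using one stratum for each number of outside unions and each number of partners from the player's own union. His bounds involve only the ranges *inside* the strata, and his paper ends by asking for better bounds. The method has a fixed cost, since every stratum of every player must be visited. For the Shapley vector, this alone takes order $n^2$ evaluations.

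Several recent estimators share evaluations among players and have nearly linear cost. Examples are those of Kolpaczki et al. (2024), Li and Yu (2024), Musco and Witter (2025), Li et al. (2026) and Liu et al. (2026). Their guarantees involve the size or variance of the coalitions' worths, or the residual of a fitted model. We know of no subquadratic guarantee that depends only on the within-stratum ranges of the marginal contributions. As for lower bounds, Bachrach et al. (2010) treat simple games, and Uribarri and Matakos (2026) treat exact computation for games of bounded interaction order.

Our goal is to find how far the cost can be reduced when all within-stratum ranges are at most $w$. With the notation of the abstract, we obtain the following.

- **One player.** Let $p\ge2$, $\varepsilon\le w/64$, $\alpha\le1/20$ and $M\le\max\{K,2^{(m+p)/4}\}$. The Banzhaf–Owen value requires $\Theta(M+K)$ evaluations, so stratified sampling is optimal. The Owen value requires $\Theta(M+K^{2/3}M^{1/3})$ evaluations if $m\ln^3p\le p^2M$, and for other $m$ we determine its cost within a factor $O(\log\log(8p))$ (Theorem 4.7). In particular, at fixed $w/\varepsilon$ and $\alpha$ in this range, one Shapley value costs $\Theta(n^{2/3})$ evaluations and one Banzhaf value costs $\Theta(n)$.
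- **All players.** Both vectors can be estimated, with error $\varepsilon$ in every coordinate, using $O\big(n(m+w^2/\varepsilon^2)\log^3n\,\log(n/\alpha)\big)$ evaluations (Theorem 3.7). At least $m(n-m)$ are necessary (Proposition 4.2).

The savings arise because a bound on the ranges of a player's *partners* restricts how that player's contributions change from one stratum to the next. If only the player's own ranges are bounded, order $K$ evaluations are needed for the Owen value too.

Several ingredients are classical. The exponent $2/3$ and the tent functions of Section 4 come from the randomized integration of Lipschitz functions (Bakhvalov, 1959). That theory does not apply directly, because a player's stratum means may oscillate arbitrarily, and the marginal contributions of different players may be arbitrarily far apart. We cancel both effects with nested blocks of players, which resemble a random levels structure (Winter, 1989), and we sample the levels at different rates, as in Giles (2008). Differences between players were used by Jia et al. (2019). Our procedure for all players also borrows iterative thresholding from sparse recovery (Blumensath and Davies, 2009).

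Section 2 fixes the notation. Section 3 describes the new procedures and analyses their errors. Section 4 proves the lower bounds by means of three families of games. Section 5 contains some concluding remarks.

## 2 On coalitional values and the ranges of the strata

Let $(N,v,P)$ be a TU-game with $n\ge2$ players, $v(\emptyset)=0$, and a partition $P$ of $N$ into $m$ unions. Fix a union $U$ with $p$ members and put $K=mp$. For $R\subseteq P\setminus\{U\}$ and $S\subseteq U$, let $v(R,S)$ be the worth of the coalition formed by $S$ and the unions in $R$. For a vector $a\in\mathbb R^U$, write $a(S)=\sum_{j\in S}a_j$ and $\bar a=a(U)/p$.

The *marginal contribution* of $i\in U$ is
$$x_i(R,S)=v(R,S\cup\{i\})-v(R,S),\qquad S\subseteq U\setminus\{i\}.$$
The *stratum* $(k,h)$ consists of the pairs with $|R|=k$ and $|S|=h$, where $0\le k<m$ and $0\le h<p$. Let $E_i^{kh}$ be the mean of $x_i$ on this stratum and $w_{i,kh}$ its range, that is, its maximum minus its minimum. The Owen and Banzhaf–Owen values are
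$$O_i=\frac1K\sum_{k,h}E_i^{kh},\qquad BzO_i=\sum_{k,h}W_{kh}E_i^{kh},\qquad W_{kh}=\frac{\binom{m-1}k\binom{p-1}h}{2^{m+p-2}}.$$
For $P=\{N\}$ they are the Shapley and Banzhaf values.

For $w>0$, let $\mathcal G(P,w)$ be the class of games with $w_{j,kh}\le w$ for every player $j\in N$ and every stratum of $j$. A *procedure* knows $P$, $w$, $\varepsilon>0$ and $\alpha\in(0,1)$. It may evaluate $v$ at arbitrary coalitions, chosen adaptively and at random. Its cost is the largest number of evaluations that it can make. It is *valid* if, for each game in $\mathcal G(P,w)$, its error exceeds $\varepsilon$ with probability at most $\alpha$. The error of a vector is its largest coordinate error.

We denote by $Q(O_i)$ and $Q(BzO_i)$ the least costs of valid procedures for player $i$, and we put
$$M=(w/\varepsilon)^2\ln(2/\alpha).$$
All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. We first restate the known upper bound in terms of cost.

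**Proposition 2.1** (Saavedra-Nieves, 2022) *Both $Q(O_i)$ and $Q(BzO_i)$ are at most $M+2K+2$.*

*Proof* Either value has the form $\sum\pi_{kh}E_i^{kh}$ for a probability vector $\pi$. Put $\ell=\lceil M/2\rceil$ and estimate $E_i^{kh}$ from $\lceil\ell\pi_{kh}\rceil$ independent draws. The squared ranges of the summands of the resulting estimator add up to at most $w^2/\ell$. By Hoeffding's (1963) inequality, the failure probability is at most $2e^{-2\ell\varepsilon^2/w^2}\le\alpha$. There are at most $\ell+K$ draws, each requiring two evaluations. □

The allocation must match the value, although Proposition 3.2 of that paper also allows the allocation $\lceil\ell W_{kh}\rceil$ for the Owen value. To see that this case fails, take $P=\{N\}$ and $n=21$. Let $v(\{i,j\})=1$ for ten players $j\ne i$, and let $v=0$ elsewhere. With $\ell=10^4$, the stratum $h=1$ receives one draw, so the error is always $1/42$. The stated bound would give error below $1/50$ with probability $0.99$.

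For disjoint sets $A,B,C\subseteq U$, define the contribution of a *block* and, when $|A|=|B|$, the effect of an *exchange*:
$$\Delta_A(R,C)=v(R,C\cup A)-v(R,C),\qquad \sigma_{A,B}(R,C)=v(R,C\cup A)-v(R,C\cup B).$$

**Lemma 2.2** *Let $v\in\mathcal G(P,w)$ and $|R|=|R'|$.*

(a) *If $|C|=|C'|$, then $|\Delta_A(R,C)-\Delta_A(R',C')|\le w|A|$.*

(b) *If $C\subseteq C'$, then $|\sigma_{A,B}(R,C)-\sigma_{A,B}(R,C')|\le w|C'\setminus C|$.*

(c) *In general, $|\sigma_{A,B}(R,C)-\sigma_{A,B}(R',C')|\le w\big(2|A|+\big||C|-|C'|\big|\big)$.*

*Proof* For (a), add the members of $A$ in a fixed order. Each member makes two marginal contributions in the same stratum.

For (b), put $D=C'\setminus C$. The difference is, up to sign, $\Delta_D(R,C\cup A)-\Delta_D(R,C\cup B)$, and (a) applies.

For (c), assume that $|C|\le|C'|$ and take $C''\subseteq C'$ of size $|C|$. Compare $(R,C)$ with $(R',C'')$ by applying (a) to $\sigma_{A,B}=\Delta_A-\Delta_B$. Then compare $(R',C'')$ with $(R',C')$ by (b). □

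For fixed $i$ and $k$, let $\mu_h^+$ and $\mu_h^-$ be the means of $v(R,S)$ over $|R|=k$ and $|S|=h$, with $i\in S$ and $i\notin S$ respectively. Then
$$E_i^{kh}=\mu_{h+1}^+-\mu_h^-. \tag{1}$$

## 3 Sampling procedures that do not visit every stratum

Throughout this section, $v\in\mathcal G(P,w)$ and $p\ge2$.

### 3.1 The estimator of the Owen value of one player

A *segment* is a set of $s$ consecutive strata $(k,o),\dots,(k,o+s-1)$ of player $i$. We first estimate its total
$$T=\sum_{h=o}^{o+s-1}E_i^{kh}.$$

Put $J=\lfloor\log_2s\rfloor$, $s_0=s$ and $s_{t+1}=\lfloor s_t/2\rfloor$, so that $s_J=1$ and $2^ts_t\le s$. We arrange the cardinalities in a binary tree, with root $\{o,\dots,o+s-1\}$. A node $\beta$ at depth $t$ is an interval of $s_t$ integers starting at $o_\beta$. For $t<J$, its children are its first $s_{t+1}$ elements and its last $s_{t+1}$ elements. If $s_t$ is odd, the middle element belongs to neither child.

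Fix $q=2^r\le\sqrt s$, with $r$ a nonnegative integer, and define
$$\tau(t)=\max\{0,\ r-\lceil(J-t)/2\rceil\},\qquad 0\le t<J.$$
This function is nondecreasing, and $\tau(t)\le t$ because $2r\le J$. A *group* at depth $t$ consists of all nodes at that depth with a given ancestor at depth $\tau(t)$. Thus the parents of the nodes of one group all lie in a single group.

**Procedure 3.1** All draws are uniform, and independent given the sets already chosen. Every $R$ has size $k$.

1. Assign to the root a set $A\subseteq U$ of size $s$ containing $i$. Draw $R$ and a set $C\subseteq U\setminus A$ of size $o$. Put $Y_0=\Delta_A(R,C)$.
2. For $t=0,\dots,J-1$, consider each group at depth $t$. Its nodes have been assigned a common set $A$ of size $s_t$. Split $A$ at random into sets $A'\ni i$ and $B$ of size $s_{t+1}$ and, if $s_t$ is odd, one remaining player $j$. Assign $A'$ to all children of the nodes of the group.
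3. For each node $\beta$ at depth $t<J$, draw $R$ and a set $C\subseteq U\setminus A$ of size $o_\beta$. Define, without evaluating it,
$$Y_\beta=\sigma_{A',B}(R,C)+\big[\sigma_{\{i\},\{j\}}(R,C\cup B)\big].$$
Here and below, a term in square brackets is present only if $s_t$ is odd.
4. Draw one node $\beta(G)$ from each group $G$. Evaluate and return
$$\widehat T=Y_0+\sum_G|G|\,Y_{\beta(G)}.$$

#### 3.1.1 Error analysis of the Owen value estimation

**Proposition 3.2** *Procedure 3.1 uses at most $2+4J+8q$ evaluations. Its output is unbiased for $T$, and for every real $\lambda$,*
$$\mathbb E\,e^{\lambda(\widehat T-T)}\le\exp\big(15\lambda^2w^2s^4/q^3\big).$$

*Proof* There are $2^{\tau(t)}$ groups at depth $t$, and $\sum_t2^{\tau(t)}\le J+2q$. Each group needs at most four evaluations, and $Y_0$ needs two. This gives the cost.

We study the complete sum $F=Y_0+\sum_\beta Y_\beta$ and then the effect of step 4.

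*The mean of $F$.* The construction is invariant under permutations of $U\setminus\{i\}$. Hence $\mathbb EY_0=\mu^+_{o+s}-\mu^-_o$. Writing $D_h=\mu_h^+-\mu_h^-$, we also have
$$\mathbb EY_\beta=D_{o_\beta+s_{t+1}}+\big[D_{o_\beta+s_{t+1}+1}\big].$$
By induction from the leaves, the indices contributed by $\beta$ and its descendants are $o_\beta+1,\dots,o_\beta+s_t-1$, each occurring once. Therefore $\mathbb EF=T$, by (1).

*The range of $F$.* Let $Z(h,A)$ be the mean of $\Delta_A(R,C)$ over $|R|=k$ and $|C|=h$. In particular, $Z(h,\{i\})=E_i^{kh}$. At each node that is not a leaf, expanding both sides gives
$$\Delta_A(R,C)+Y_\beta=\Delta_{A'}(R,C)+\big[x_i(R,C\cup B)\big]+\Delta_{A'}\big(R,C\cup(A\setminus A')\big).$$
Replace each block contribution by its mean. By Lemma 2.2(a), the two sides of
$$Z(o_\beta,A)+Y_\beta\ \approx\ Z(o_\beta,A')+\big[E_i^{k,o_\beta+s_{t+1}}\big]+Z(o_\beta+s_t-s_{t+1},A')$$
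differ by at most $2ws_t$.

The two terms $Z$ on the right belong to the children of $\beta$, so these relations telescope over the tree. The leaves and the middle elements supply each summand of $T$ exactly once. Also, $Y_0$ is within $ws$ of the term $Z$ of the root. It follows that, for every outcome,
$$|F-T|\le ws(2J+1).$$
We have $(2J+1)^2\le22\cdot2^{J/2}\le22s^2/q^3$. Hoeffding's lemma now gives
$$\mathbb Ee^{\lambda(F-T)}\le\exp(11\lambda^2w^2s^4/q^3). \tag{2}$$

*The effect of step 4.* Condition on steps 1–3. Then $\widehat T$ has mean $F$, and the choices in different groups are independent.

In a group at depth $t$, the sets $A'$ and $B$ and the player $j$ are fixed, and the numbers $o_\beta$ differ by at most $s_{\tau(t)}-s_t$. By Lemma 2.2(c), each of the two exchanges in $Y_\beta$ varies by at most $ws_{\tau(t)}\le ws2^{-\tau(t)}$. Since $|G|=2^{t-\tau(t)}$, the squared ranges of the terms $|G|Y_{\beta(G)}$ add up to at most
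$$4w^2s^2\sum_{t<J}2^{2t-3\tau(t)}\le4w^2s^2\,2^{2J-3r}\sum_{u\ge1}2^{(3-u)/2}\le28\,w^2s^4/q^3.$$
Here we put $u=J-t$ and used $\tau(t)\ge r-(u+1)/2$.

By Hoeffding's lemma, the conditional expectation of $e^{\lambda(\widehat T-F)}$ is at most $\exp(3.5\lambda^2w^2s^4/q^3)$. Combining this with (2) proves the result. □

**Theorem 3.3** *If $p\ge2$, then $Q(O_i)=O(M+K^{2/3}M^{1/3}+m\log p)$. The bound is attained by an unbiased estimator whose coalitions are chosen non-adaptively.*

*Proof* Put $L=(K/(480M))^{1/3}$. If $L<1$, Proposition 2.1 gives cost $O(M)$.

Otherwise, for each $k$, divide the $p$ strata into segments of length $\lfloor L^2\rfloor$ and at most one shorter segment. For a segment of length $s$, let $q$ be the largest power of two not exceeding $\max\{1,s/L\}$. Then $q\le\sqrt s$ and $s/q\le2L$.

Run Procedure 3.1 independently on all segments, add the outputs, and divide by $K$. Call the result $\widehat O_i$. Since $\sum s^4/q^3\le8KL^3$, Proposition 3.2 gives
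$$\mathbb Ee^{\lambda(\widehat O_i-O_i)}\le\exp(120\lambda^2w^2L^3/K).$$
Optimizing over $\lambda$ in Markov's inequality yields
$$\mathbb P(|\widehat O_i-O_i|>\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2K}{480w^2L^3}\Big)=\alpha.$$
A full segment costs $O(L)=O(s/L)$ evaluations. Each of the at most $m$ shorter segments costs $O(\log p+s/L)$. The total is $O(K/L+m\log p)$. □

### 3.2 The estimator of the two values for all players

For $1\le h\le p-1$, put $s(h)=\min\{h,p-h\}$. Define $d^{kh}\in\mathbb R^U$ by
$$d^{kh}_j=\frac{p-1}p\big(\mu^+_{j,h}-\mu^-_{j,h}\big),$$
where $\mu^\pm_{j,h}$ are the means in (1) for player $j$.

If $\mu_h$ is the mean of $v(R,S)$ over all $|R|=k$ and $|S|=h$, then $d_j^{kh}=\frac{p-1}{p-h}(\mu_{j,h}^+-\mu_h)$. So the coordinates of $d^{kh}$ sum to zero. Cancelling the coalitions that contain both $j$ and $l$ shows that $d_j^{kh}-d_l^{kh}$ is the mean of $\sigma_{\{j\},\{l\}}(R,C)$ over $|R|=k$ and $|C|=h-1$. By Lemma 2.2(c), every such pair satisfies
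$$\big|\sigma_{\{j\},\{l\}}(R,C)-(d_j^{kh}-d_l^{kh})\big|\le2w. \tag{3}$$

Let $\Phi$ denote either value. For $j,l\in U$,
$$\Phi_j-\Phi_l=\sum_{k=0}^{m-1}\sum_{h=1}^{p-1}\pi_{kh}\,(d_j^{kh}-d_l^{kh}), \tag{4}$$
where $\pi$ is a probability vector. For the Owen value, (1) gives $\pi_{kh}=1/(m(p-1))$. For the Banzhaf–Owen value, grouping the coalitions by their part outside $\{j,l\}$ gives $\pi_{kh}=\binom{m-1}k\binom{p-2}{h-1}2^{3-m-p}$.

We shall approximate all the vectors $d^{kh}$ and use the approximations as control variates in (4). This is affordable because only a few coordinates can change substantially with $h$.

**Lemma 3.4** *Let $1\le L=|h-h'|\le\min\{s(h),s(h')\}$ and $\delta=d^{kh}-d^{kh'}$. For every $u$, the $u$-th largest of the numbers $|\delta_j|$ is at most $w(10+L/u)$.*

*Proof* Put $s_*=\min\{s(h),s(h')\}$, and take disjoint $A,B\subseteq U$ of size $u\le s_*$. There are nested sets outside $A\cup B$ of sizes $h-u$ and $h'-u$. Exchange $A$ and $B$ one pair at a time, applying (3) at both cardinalities. Together with Lemma 2.2(b), this gives
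$$|\delta(A)-\delta(B)|\le w(4u+L).$$
Let $A$ and $B$ index the $u$ largest and the $u$ smallest coordinates of $\delta$, and let $\gamma$ be a median of its coordinates. The sum of the $u$ largest numbers $|\delta_j-\gamma|$ is at most $\delta(A)-\delta(B)$. Their average is therefore at most $w(4+L/u)$.

For $u=s_*$ this average is at most $5w$, so the same bound holds for all larger $u$. Since $\delta(U)=0$, the case $u=p$ gives $|\gamma|\le5w$. The claim follows by the triangle inequality. □

Given $(k,h)$ and $b\in\mathbb R^U$, put $s=s(h)$. Draw uniformly $R$ of size $k$ and disjoint sets $A,B,C\subseteq U$ of sizes $s$, $s$ and $h-s$. Two evaluations give
$$y=\sigma_{A,B}(R,C)-b(A)+b(B),\qquad X(b)=b-\bar b\,\mathbf 1+\frac{p-1}{2s}\,y\,(\mathbf 1_A-\mathbf 1_B).$$

**Lemma 3.5** *We have $\mathbb EX(b)=d^{kh}$. Moreover, with $e=d^{kh}-b$, every coordinate satisfies*
$$\operatorname{Var}X_j(b)\le\frac{2p}s\|e\|_2^2+4pw^2.$$

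*Proof* Conditionally on $j\in A$, the mean of $y$ is $\frac p{p-1}(d_j^{kh}-b_j+\bar b)$. Conditionally on $j\in B$, it is the opposite. Each event has probability $s/p$, which proves the first assertion.

Generate $A$ and $B$ from $s$ disjoint pairs of players, using independent fair signs to decide which member of each pair goes to $A$. Condition on $R$, $C$ and the pairs. Then $y$ is an odd function of the signs, so its mean is zero. By (3), changing the sign of the pair $\{l,l'\}$ changes $y$ by at most $2(|e_l-e_{l'}|+2w)$. The Efron–Stein inequality bounds the conditional mean of $y^2$ by
$$\sum_{\{l,l'\}}(|e_l-e_{l'}|+2w)^2\le4\|e\|_2^2+8sw^2.$$
The event $j\in A\cup B$ is determined by the pairs and has probability $2s/p$. Multiplying by this probability and by $(p/2s)^2$ gives the variance bound. □

We use the *median of means* in the following standard form (see Lugosi and Mendelson, 2019). If a random variable has variance at most $V$, then $O((1+V/\eta^2)\log(1/\zeta))$ independent copies estimate its mean within $\eta$, with failure probability at most $\zeta\le1/2$. For a random vector, we apply this to each coordinate using the same copies.

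**Procedure 3.6** Fix $U$ and $k$, and put $\rho=12w\sqrt p\log_2p$. Treat $h=1,\dots,p-1$ in increasing order of $s=s(h)$.

1. If $s$ is a power of two, evaluate one marginal contribution $x_j$ in the stratum $(k,h-1)$ for each $j\in U$. Set $b^{kh}=x-\bar x\mathbf 1$.
2. Otherwise, let $L$ be the largest power of two dividing $s$. Put $h'=h-L$ if $h\le p/2$, and $h'=h+L$ if not. Initialize $b=b^{kh'}$ and $\theta=wL$. While $\theta>wp/L$, do the following.
   - Compute an estimate $\hat d$ of $d^{kh}$ by the median of means of copies of $X(b)$. Use accuracy $\theta/4$, failure probability $\zeta$ per coordinate, and variance bound $V=(4p/s)(\rho^2+2\theta wL)+4pw^2$.
   - Move each $b_j$ to the nearest point of $[\hat d_j-\theta/4,\hat d_j+\theta/4]$.
   - Halve $\theta$.

   When the loop ends, set $b^{kh}=b$.

#### 3.2.1 Error analysis of the simultaneous estimation

**Theorem 3.7** *For every partition $P$, there is a valid procedure for the Owen and Banzhaf–Owen values of all players with cost*
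$$O\big(n\,(m+w^2/\varepsilon^2)\log^3n\,\log(2n/\alpha)\big).$$

*Proof* Run Procedure 3.6 for every $k$ and every union with $p\ge2$. We show that, as long as all the intervals contain the corresponding $d_j^{kh}$, the variance bounds used are correct and
$$\|d^{kh}-b^{kh}\|_2\le12w\sqrt p\;\nu(s(h))\le\rho. \tag{5}$$
Here $\nu(s)$ is the number of ones in the binary expansion of $s$.

In step 1, $d_j^{kh}-d_l^{kh}$ is within $2w$ of $x_j-x_l$, since it is a mean of differences of marginal contributions in the stratum $(k,h-1)$. Averaging over $l$ gives $\|d^{kh}-b^{kh}\|_\infty\le2w$.

In step 2, we have $s(h')=s-L\ge L$ and $\nu(s(h'))=\nu(s)-1$. Put $e'=d^{kh'}-b^{kh'}$ and $e=d^{kh}-b$. Let $u_j$ be the rank of $|d_j^{kh}-d_j^{kh'}|$ in decreasing order. We claim that, throughout the loop,
$$|e_j|\le|e'_j|+10w+\min\{\theta,wL/u_j\}.$$
Lemma 3.4 gives this initially. Moving $b_j$ into an interval containing $d_j^{kh}$ does not increase $|e_j|$, and it leaves $|e_j|\le\theta/2$. So the claim survives each round.

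Since $\int_0^\infty\min\{\theta,wL/u\}^2\,du=2\theta wL$, we obtain
$$\|e\|_2\le\|e'\|_2+10w\sqrt p+\sqrt{2\theta wL}\le\rho+\sqrt{2\theta wL}.$$
By Lemma 3.5, this justifies the choice of $V$. On exit, $\theta\le wp/L$, and the first inequality gives (5). There are $O(n^4)$ intervals in all. With $\zeta$ a small constant times $\alpha/n^4$, property (5) therefore holds everywhere with probability at least $1-\alpha/2$.

Next we count evaluations. A round occurs only if $L^2>p$, and in that round $1+V/\theta^2=O(L^2\log^2p/s)$. There are $O(\log p)$ rounds for each $h$. Moreover,
$$\sum_h\frac{L^2}{s(h)}\le2\sum_{L=2^t\le p}L\sum_{u\le p/L}\frac1u=O(p),$$
where the first sum runs over the values of $h$ treated in step 2. Step 1 costs $O(p\log p)$ altogether. Thus each union costs $O(mp\log^3p\,\log(2n/\alpha))$.

Now assume (5), and take either probability vector $\pi$ from (4). Draw $(k,h)$ from $\pi$ and form $X(b^{kh})-b^{kh}$. Its mean is $\sum\pi_{kh}(d^{kh}-b^{kh})$. By Lemma 3.5, each coordinate has second moment at most
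$$\sum_{k,h}\pi_{kh}\Big(\frac{2p}{s(h)}+1\Big)\rho^2+4pw^2=O(w^2p\log^3p).$$
Indeed, the mean of $p/s(h)$ is $O(\log p)$ for the uniform weights and $O(1)$ for the binomial weights.

Apply the median of means and add the known vector $\sum\pi_{kh}b^{kh}$. This estimates each coordinate of $\sum\pi_{kh}d^{kh}$ within $\varepsilon/4$, with failure probability $\alpha/(8n)$. The cost is $O((1+pw^2\varepsilon^{-2}\log^3p)\log(2n/\alpha))$.

Finally, choose one player in each union, including the singleton unions. Estimate that player's two values by Proposition 2.1, each with error $\varepsilon/2$ and failure probability $\alpha/(8n)$. Recover the values of the other members from (4). The total failure probability is at most $\alpha$, and summing the costs over the unions gives the stated bound. □

## 4 Lower bounds

We construct three families of games, one for each term in the cost. Fix $i\in U$, with $p\ge2$. Each game below vanishes except at coalitions $(R,S)$ with $\emptyset\ne S\ne U$. Consequently, players outside $U$ have zero marginal contributions in all their strata.

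### 4.1 Games with null ranges

Say that a set of coalitions *determines* a linear map $\Phi$ on a space $\mathcal V$ of games if $\Phi(z)=0$ for every $z\in\mathcal V$ that vanishes on the set.

**Lemma 4.1** *Suppose that no set of at most $\ell$ coalitions determines $\Phi$ on $\mathcal V$. Then, for any $\varepsilon>0$ and $\alpha<1$, no procedure of cost $\ell$ estimates $\Phi$ on $\mathcal V$ with error $\varepsilon$ and confidence $1-\alpha$.*

*Proof* Draw $v$ uniformly from the Euclidean ball of radius $t$ in $\mathcal V$, and fix the internal randomness of the procedure. For each set $\mathcal Q$ of at most $\ell$ coalitions, choose $z\in\mathcal V$ that vanishes on $\mathcal Q$ and has some coordinate of $\Phi(z)$ equal to one.

If the procedure evaluates exactly $\mathcal Q$ on $v$, it behaves identically on every $v+\lambda z$. Its answer is within $\varepsilon$ only for $\lambda$ in an interval of length at most $2\varepsilon$. By Fubini's theorem, the probability of evaluating $\mathcal Q$ and answering correctly is at most a constant times $1/t$. The constant does not depend on the procedure or its randomness. There are finitely many sets $\mathcal Q$, so the probability of success tends to zero as $t\to\infty$. □

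Let $\mathcal V_U$ be the space of games given by
$$v(R,S)=a^k(S)+g(k,|S|),\qquad k=|R|,\quad\emptyset\ne S\ne U,$$
and zero elsewhere, with arbitrary vectors $a^k\in\mathbb R^U$ and an arbitrary function $g$. All their ranges are zero. For $1\le h\le p-2$, the terms depending on $S$ cancel in a marginal contribution. For $h=0$ or $h=p-1$, the stratum contains only one set $S$.

In these games $d^{kh}=a^k-\bar a^k\mathbf 1$, and (1) gives
$$O_i=\frac1m\sum_k\big(a_i^k-\bar a^k\big). \tag{6}$$

**Proposition 4.2** *For every $\varepsilon>0$ and $\alpha<1$, the following hold.*

(a) *$Q(BzO_i)\ge K/3$.*

(b) *$Q(O_i)\ge m$ and $Q(O_i)=\Omega(m\log p/\log\log(8p))$.*

(c) *A valid procedure for either value of all players has cost at least $m(n-m)$.*

(d) *If only the ranges of player $i$ are assumed to be bounded, estimating $O_i$ costs at least $K/2$.*

*Proof* By Lemma 4.1, it suffices to bound the size of a determining set.

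(a) In $BzO_i$, the coefficient of $g(k,h)$ is $W_{k,h-1}-W_{kh}$, for $1\le h\le p-1$. It is nonzero unless $h=p/2$. A determining set must therefore contain coalitions of at least $m(p-2)$ different types $(|R|,|S|)$. If $p=2$, then $BzO_i$ depends on every $a^k$, so $m$ coalitions are needed. In both cases we get at least $K/3$.

(b) Fix $k$. Let $S_1,\dots,S_\ell$ be the inner parts of the chosen coalitions with $|R|=k$ and $\emptyset\ne S\ne U$. Let $H$ be the span of the vectors $\mathbf 1_{S_t}-\mathbf 1_{S_u}$ with $|S_t|=|S_u|$, and put $r=\dim H\le\ell$. If $a^k\perp H$, then $a^k(S_t)$ depends only on $|S_t|$. We can then choose $g(k,\cdot)$, and set all other parameters to zero, so that the game vanishes on every chosen coalition.

By (6), a determining set must therefore satisfy $\psi=p\mathbf 1_{\{i\}}-\mathbf 1\in H$. In particular, $r\ge1$.

Choose a basis of $H$ among the spanning vectors. It forms a $p\times r$ matrix with entries in $\{0,\pm1\}$ and zero column sums. Row $i$ is minus the sum of the other rows, so $r$ of those other rows form an invertible matrix $\Gamma$. The coefficients $\lambda$ of $\psi$ in this basis satisfy $\Gamma\lambda=-\mathbf 1$. Since $|\det\Gamma|\ge1$, Cramer's rule and Hadamard's inequality give $|\lambda_t|\le r^{r/2}$. Hence
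$$p-1=\psi_i\le r^{r/2+1}.$$
It follows that $\ell=\Omega(\log p/\log\log(8p))$. Summing over $k$ proves (b).

(c) Use the sum of the spaces $\mathcal V_U$ over the unions with at least two members. If $\ell<p-1$ for some $U$ and $k$, then $H^\perp$ contains a nonconstant vector $a^k$. As in (b), it gives a game vanishing on all chosen coalitions. By (4), neither value of this game is the zero vector. Different pairs $(U,k)$ involve different coalitions, so at least $m\sum_U(|U|-1)=m(n-m)$ coalitions are needed.

(d) Consider the games
$$v(R,S)=f_{|R|}(|S|)\,\mathbf 1[i\in S],\qquad f_k(0)=f_k(p)=0. \tag{7}$$
Player $i$ has zero ranges, and $O_i=K^{-1}\sum_{k,h}f_k(h)$. A determining set must reveal each of the $m(p-1)\ge K/2$ free parameters. □

### 4.2 Games built from tents

We need a weighted form of the usual lower bound for estimating a mean (cf. Canetti et al., 1995).

**Lemma 4.3** *Let $\Phi=\sum_tc_t\xi_t$, with known $c_t>0$ and unknown $\xi_t\in\{-1,1\}$, and put $\Lambda=\sum_tc_t$. Suppose that*
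$$\alpha\le\frac1{20},\qquad\varepsilon\le\frac\Lambda4,\qquad\Lambda\max_tc_t\le\frac{\varepsilon^2}{2\ln(2/\alpha)}.$$
*If each evaluation reveals at most one sign, then estimating $\Phi$ with error $\varepsilon$ and confidence $1-\alpha$ costs at least $\Lambda^2\ln(2/\alpha)/(48\varepsilon^2)$.*

*Proof* Put $\theta=2\varepsilon/\Lambda\le1/2$. Consider two hypotheses: the signs are independent with common mean $\theta$, or with common mean $-\theta$. By Hoeffding's inequality, $\Phi>\varepsilon$ under the first and $\Phi<-\varepsilon$ under the second, each with probability at least $1-\alpha/2$. The sign of the estimate thus gives a test whose two error probabilities sum to at most $3\alpha$.

Each newly revealed sign contributes $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$ to the Kullback–Leibler divergence between the two laws of the transcript. By the inequality of Bretagnolle and Huber (1979), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. A procedure of cost $\ell$ must therefore satisfy
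$$3\ell\theta^2\ge\ln\frac1{6\alpha}\ge\frac14\ln\frac2\alpha.\qquad□$$

**Proposition 4.4** *If $\varepsilon\le w/20$, $\alpha\le1/20$ and $M\le K$, then $Q(O_i)\ge K^{2/3}M^{1/3}/4800$.*

*Proof* Put $L=\lfloor2(K/M)^{1/3}\rfloor\ge2$. If $L>p$, then $K^{2/3}M^{1/3}<2m$, and Proposition 4.2(b) suffices.

Otherwise, use the games (7). For each $k$ and each $0\le u<\lfloor p/L\rfloor$, choose a sign $\xi_{ku}$ and put
$$f_k(h)=\xi_{ku}\,w\min\{h-uL,\ (u+1)L-h\},\qquad uL\le h\le(u+1)L.$$
Set $f_k=0$ at the remaining cardinalities.

Player $i$ has zero ranges. In the stratum $(k,h)$, another member of $U$ contributes either $0$ or $f_k(h+1)-f_k(h)$, which has absolute value at most $w$. So these games belong to $\mathcal G(P,w)$. Each evaluation reveals at most one sign.

Every sign has coefficient $c=w\lfloor L^2/4\rfloor/K$ in $O_i$, and $wL^2/(5K)\le c\le wL^2/(4K)$. The number of signs is between $K/(2L)$ and $K/L$. Thus $wL/10\le\Lambda\le wL/4$, which gives $\varepsilon\le\Lambda/4$ and
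$$\Lambda c\le\frac{w^2L^3}{16K}\le\frac{w^2}{2M}.$$
Lemma 4.3 yields $Q(O_i)\ge L^2M/4800$, and $L\ge(K/M)^{1/3}$. □

### 4.3 Games with one sign for each coalition

**Proposition 4.5** *If $\varepsilon\le w/64$, $\alpha\le1/20$ and $M\le2^{(m+p)/4}$, then $Q(O_i)$ and $Q(BzO_i)$ are both $\Omega(M)$.*

*Proof* Either value is the mean of $x_i(R,S)$ under a probability distribution on the pairs $(R,S)$. We first find a family $\mathcal F$ of pairs with $S\ne U\setminus\{i\}$, whose total probability is at least $1/4$ and whose individual probabilities are at most $2\cdot2^{-(m+p)/4}$.

For the Banzhaf–Owen value, take all pairs with $S\ne U\setminus\{i\}$.

For the Owen value, take the strata satisfying
$$\min\{k,m-1-k\}\ge\lfloor m/4\rfloor,\qquad\min\{h,p-1-h\}\ge\lfloor p/4\rfloor,\qquad h\ne p-1.$$
They retain at least half of the values of each index. On them, $\binom{m-1}k\ge2^{\lfloor m/4\rfloor}$ and $p\binom{p-1}h\ge2^{p/4}$, which gives the bound on the individual probabilities.

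Set $v(R,S\cup\{i\})=(w/4)\,\xi_{R,S}$ for $(R,S)\in\mathcal F$, and $v=0$ elsewhere. Every marginal contribution lies in $[-w/2,w/2]$, so $v\in\mathcal G(P,w)$. In Lemma 4.3 we have $w/16\le\Lambda\le w/4$ and
$$\Lambda\max_tc_t\le\frac{w^2}8\,2^{-(m+p)/4}\le\frac{w^2}{2M}.$$
The lemma gives the result. □

**Remark 4.6** These lower bounds remain true for monotone convex games. Consider
$$v_0(S)=\Big(\sum_{U\in P}\frac{|S\cap U|}{|U|}\Big)^2.$$
This game has zero ranges, and its first and second differences are strictly positive. Each proof above uses a bounded family of games; in Lemma 4.1, a single large ball suffices. Adding a sufficiently large known multiple of $v_0$ makes every game of the family monotone and convex. It changes neither the ranges nor the difficulty of estimation.

### 4.4 The optimal number of evaluations

**Theorem 4.7** *Let $p\ge2$, $\varepsilon\le w/64$, $\alpha\le1/20$ and $M\le\max\{K,2^{(m+p)/4}\}$. Then*
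$$Q(BzO_i)=\Theta(M+K),$$
*and there are absolute constants $c_1,c_2>0$ such that*
$$c_1\Big(M+K^{2/3}M^{1/3}+\frac{m\ln p}{\ln\ln(8p)}\Big)\le Q(O_i)\le c_2\big(M+K^{2/3}M^{1/3}+m\ln p\big).$$
*If also $m\ln^3p\le p^2M$, then $Q(O_i)=\Theta(M+K^{2/3}M^{1/3})$. This last condition always holds for $P=\{N\}$, that is, for the Shapley value.*

*Proof* The upper bounds are Proposition 2.1 and Theorem 3.3.

If $M\le K$, then $M\le K^{2/3}M^{1/3}\le K$, and the lower bounds follow from Propositions 4.2 and 4.4. If $M>K$, then $M$ exceeds both $K$ and $K^{2/3}M^{1/3}$, and they follow from Propositions 4.2 and 4.5.

Finally, $m\ln^3p\le p^2M$ is equivalent to $m\ln p\le K^{2/3}M^{1/3}$. □

## 5 Concluding remarks

Stratified sampling obtains the Owen and Banzhaf–Owen values from the same table of stratum means, at the same cost. When the within-stratum ranges are all that is known, the two values have different optimal costs.

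1. For one Banzhaf–Owen value, under the conditions of Theorem 4.7, no procedure improves on stratified sampling with proportional allocation by more than a constant factor.
2. For one Owen value, most strata can be skipped when $p$ and $K/M$ are large. The reason is that the part of the game depending only on cardinalities telescopes in the Owen value, as (1) shows.
3. For all players, the fixed cost falls from order $m\sum_U|U|^2$ to $mn$, up to logarithmic factors. Theorem 3.7 and Proposition 4.2(c) match up to such factors when $m\le n/2$ and $\varepsilon\ge w/\sqrt m$.

These results concern the situation for which stratification is intended, in which $w$ is much smaller than the overall range of the marginal contributions. If the two ranges are known to be comparable, simple random sampling already costs $O(1+M)$ per player. Our lower bounds involving $K$ or $m$ use games with a large overall range. We have not optimized the constants or tested the procedures numerically.

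Three questions remain open here: the factor $\log\log p$ in the last term of Theorem 4.7, the one-player cost for a singleton union among larger unions, and the optimal dependence on $\varepsilon$ for the whole vector when $\varepsilon<w/\sqrt m$.
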